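# Stacking Attention in Aitchison Geometry: Token Distinguishability with Depth and Temperature Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Aitchison distance from an attention distribution to the uniform one measures how well tokens can be told apart. For a single Gaussian attention layer, it does not vanish as the context length $L$ grows. We ask how much of it remains when layers are composed. For the product of a fixed number $N\ge2$ of independent attention matrices with Gaussian queries and keys, causal or unmasked, we find its long-context asymptotics in two regimes. With fixed head dimension $d$ and fixed inverse temperature $T$, the token-dependent part of the squared normalised distance falls from a mean of $T^2$ to less than $T^4/(2d)$. With $T=\beta(\log L)^\gamma$, $\gamma\ge1/2$ and $d\gg\log L$, it is a sum of three explicit terms, due to competition between paths, key norms and position. In particular, for unmasked attention with $T=\beta\sqrt{\log L}$ and $d\gg\log^2L$, it converges to $\frac{\pi^2}{6}\big(\frac{N\beta^2}{2(N-1)}-1\big)_+$. Distinguishability therefore has a depth-dependent phase transition at $\beta=\sqrt{2(1-1/N)}$. Above this threshold, adding fixed residual weights to the product leaves the asymptotics unchanged.

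## 1. Introduction

Softmax attention spreads a unit of mass over the context, so individual probabilities shrink as the context grows. Hilton-Jones et al. (2026) proposed to look past this shrinkage by measuring log ratios. Their measure of *token distinguishability* is the normalised Aitchison distance to uniform, whose square is the variance of the log probabilities. With Gaussian queries and keys, they showed that it has a non-zero limit and is linear in the inverse temperature. They also showed that sharp attention needs an inverse temperature of order at least $\sqrt{\log L}$.

These results concern one row of one layer, where log ratios are differences of logits. In a deep model, a token reaches the output along many paths, whose weights are added before any logarithm is taken. Linearity is then lost, and the authors leave stacked layers as a future direction. We ask two questions: *1) How distinguishable are the tokens in a product of attention matrices? 2) How much temperature scaling is needed for distinguishability to survive a given depth?*

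The difficulty is that Aitchison distance weighs every token equally. It therefore depends on the constant-order fluctuations of *typical* entries of the product. At low temperature these entries are far below their mean, so neither their moments nor their leading exponential order determines the answer.

Our contributions, all for a fixed number of independent Gaussian layers as $L\to\infty$, are as follows:

- For fixed dimension and temperature, we find the limit of the distance. Its token-dependent part is the same at every depth $N\ge2$ (Proposition 3.1).
- For $T=\beta(\log L)^\gamma$ with $\gamma\ge1/2$ and $d\gg\log L$, we derive the distance as a function of context length, dimension, depth and temperature (Theorem 4.1).
- For unmasked attention with $d\gg\log^2L$, we identify the critical scaling $\sqrt{2(1-1/N)\log L}$. On this scale and above the threshold, ratios of token weights converge to ratios of stable variables (Corollary 4.2).
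- Above the threshold, we show that residual weights do not change the formula of Theorem 4.1 (Corollary 4.3).

### Related Work

**Compositional Views of Attention** Besides Hilton-Jones et al. (2026), Lee (2026) and Papamichalis & Ruane (2026) apply the log-ratio geometry of Aitchison (1982) to attention. Their objects are individual rows and heads.

**Temperature Scaling** Giorlandino & Goldt (2026) map an attention row to the Random Energy Model (REM; Derrida, 1981) and find a localisation threshold, equal to $\sqrt{2\log L}$ for orthogonal tokens of unit variance. They follow token overlaps through depth. Bruno et al. (2026) prove long-context limit laws for a single attention operation. Stable limits for one REM partition function are classical (Bovier et al., 2002; Ben Arous et al., 2005), and our Lemma A.2 is a version of them.

**Products of Attention Matrices** The product is the attention rollout of Abnar & Zuidema (2020). Its contraction with depth is related to rank collapse (Dong et al., 2021) and is studied by Biccari et al. (2026). Its causal position bias is analysed by Wu et al. (2025) and Herasimchyk et al. (2026). Chowdhury (2026) computes the position profile exactly for uniform attention.

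**Directed Polymers** A rollout entry is a polymer partition function on the complete graph. The closest probabilistic result we know is Theorem 1.8 of Comets et al. (2017). It gives independent stable limits for the entries when the weights are i.i.d. and already attracted to a fixed stable law, whose index the entries inherit. Our weights are dependent and row-normalised, and the stable index is created by the depth.

## 2. Aitchison Geometry for Stacked Attention

**Attention Mechanism** For layers $\ell=1,\dots,N$ and tokens $i=1,\dots,L$, let all queries and keys $\mathbf q_i^\ell,\mathbf k_i^\ell\sim\mathcal N(\mathbf 0,I_d)$ be independent. Causal attention is

$$A^\ell_{ij}=\frac{e^{T(i)g^\ell_{ij}}}{Z^\ell_i}\mathbf 1\{j\le i\},\qquad g^\ell_{ij}=\frac{\mathbf q^\ell_i\cdot\mathbf k^\ell_j}{\sqrt d},\qquad Z_i^\ell=\sum_{j\le i}e^{T(i)g^\ell_{ij}}.$$

In the *unmasked* model, every row sees all $L$ keys and uses $T(L)$. We write $T=T(L)$ and $n=\log L$.

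Each layer follows the model of Hilton-Jones et al. (2026). Independence between layers is our additional assumption. It is exact when each layer applies fresh Gaussian weights to orthonormal token encodings, and it omits the effect of earlier attention on later queries and keys.

**Rollout** Number the layers from the output, and let $\mathbf p$ be row $L$ of $A^1A^2\cdots A^N$. With $\mathbf u$ the uniform distribution, we study

$$\bar d_A(\mathbf p,\mathbf u)^2=\frac1L\sum_{j=1}^L\Big(\log p_j-\frac1L\sum_{i=1}^L\log p_i\Big)^2 .$$

For $N=1$ this is $(1+o_{\mathbb P}(1))\,T^2\|\mathbf q^1_L\|^2/d$, so one layer has squared distance of size $T^2$.

**Paths** A path to token $j$ is a sequence $L=m_0,m_1,\dots,m_N=j$, non-increasing in the causal model. It has $N$ *edges* and $N-1$ *interior vertices*. The entry $p_j$ is the sum over paths of $\prod_\ell A^\ell_{m_{\ell-1}m_\ell}$.

## 3. Analysis at Fixed Temperature

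We begin with the regime in which the single-layer distance has a finite, non-zero limit.

**Proposition 3.1.** ***(Stacking without Temperature Scaling)*** *Fix $N\ge2$, $d\ge1$ and a constant $T(i)=T>0$. For causal attention, in probability as $L\to\infty$,*

$$\bar d_A(\mathbf p,\mathbf u)^2\to\frac d2\Big(\frac{T^2}{d+T^2}\Big)^2+\frac{\pi^2}6(N-1)^2 .$$

*For unmasked attention, the second term is absent.*

The proof is in Appendix A.1. The second term is also present under uniform attention, so it reflects only position. The first term comes entirely from the key norms of the input layer. For $T=1$ and $d=128$, a second layer reduces the token-dependent part from about $1$ to about $0.004$. No constant temperature raises it above $d/2$.

## 4. Statistical View of Depth and Temperature Scaling

Now let $T(i)=\beta(\log i)^\gamma$, with $\beta>0$ and $\gamma\ge1/2$ fixed. This includes the $\sqrt{\log L}$, $\log L$ and $(\log L)^2$ scalings compared by Hilton-Jones et al. (2026). Define

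$$\beta_N=\sqrt{2(1-1/N)},\qquad a=\min\{T/\sqrt n,\beta_N\},\qquad a_1=\min\{T/\sqrt n,\sqrt2\},$$

$$\alpha=\frac{a\sqrt n}{T}\in(0,1],\qquad \kappa=\Big(1-\frac a{a_1}\Big)(1-\gamma aa_1).$$

The numbers $a$, $a_1$ and $\kappa$ are constant for large $L$. With $U$ uniform on $(0,1)$, set

$$\varphi_\kappa(y)=\int_y^1x^{\kappa-1}dx,\qquad V(\kappa)=\operatorname{Var}\log\varphi_\kappa(U).$$

Since $1-U^{|\kappa|}$ is a beta variable, $V$ is explicit in the trigamma function $\psi'$. It equals $\pi^2/6-\psi'(1+1/\kappa)$ for $\kappa>0$, $\pi^2/6$ for $\kappa=0$, and $\pi^2/6+\psi'(1/|\kappa|)$ for $\kappa<0$.

**Theorem 4.1.** ***(Aitchison Distance after Stacking)*** *Fix $N\ge2$, $\beta>0$ and $\gamma\ge1/2$, and let $L\to\infty$ with $d/\log L\to\infty$. For causal attention,*

$$\bar d_A(\mathbf p,\mathbf u)^2=\underbrace{\frac{\pi^2}6\Big(\frac1{\alpha^2}-1\Big)}_{\text{paths}}+\underbrace{\frac{\alpha^2T^4}{2d}}_{\text{key norms}}+\underbrace{\frac{(N-1)^2}{\alpha^2}V(\kappa)}_{\text{position}}+o_{\mathbb P}\Big(\frac1{\alpha^2}+\frac{\alpha^2T^4}d\Big).\tag{1}$$

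*For unmasked attention, the position term is absent.*

*Proof Sketch:* There are $L^{N-1+o(1)}$ paths to a typical token. The probability that all $N$ logits of a path are near $s\sqrt n$ is $L^{-Ns^2/2+o(1)}$, so such paths exist only up to $s=\beta_N$. The entry is carried by paths with logits near $a\sqrt n$. As $a<\sqrt2$, these paths rarely overlap, and their edges have little effect on the softmax normalisers. A Poisson approximation then shows that $\log p_j$, plus an independent standard Gumbel variable, is approximately a shifted Gumbel variable of scale $1/\alpha$. Subtracting variances gives the first term. The dependence of the shift on key norm and position gives the other two. The full proof is in Appendices A.2–A.5.

**Corollary 4.2.** ***(Depth-Dependent Phase Transition)*** *For unmasked attention with $N\ge2$ fixed, $T=\beta\sqrt{\log L}$ and $d/\log^2L\to\infty$, in probability,*

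$$\bar d_A(\mathbf p,\mathbf u)^2\to\frac{\pi^2}6\Big(\frac{N\beta^2}{2(N-1)}-1\Big)_+ .$$

*If $\beta>\beta_N$, then $p_1/p_2$ converges in law to $S/S'$. Here $S,S'$ are independent, with $\mathbb Ee^{-tS}=\mathbb Ee^{-tS'}=e^{-t^\alpha}$ and $\alpha=\beta_N/\beta$.*

Each individual layer has a diverging distance in this regime. Nevertheless, for $\beta\le1$ a second layer removes all of it. For $1<\beta<\sqrt2$, the limit is positive exactly when $N<2/(2-\beta^2)$. For $\beta\ge\sqrt2$, it is positive at every fixed depth.

Stronger scaling has a similar cost. In the same model with $T=\beta\log L$, Equation 1 gives $\frac{\pi^2N}{12(N-1)}\beta^2\log L$ to leading order, against $\beta^2\log^2L$ for one layer. The second layer loses a factor of order $\log L$, and any fixed number of further layers loses less than a factor of two.

**Corollary 4.3.** ***(Residual Connections)*** *In Theorem 4.1, suppose that $\gamma>1/2$ or $\beta>\beta_N$. Then Equation 1 still holds if each $A^\ell$ is replaced by $(1-\theta)I+\theta A^\ell$, for any fixed $\theta\in(0,1]$.*

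**Comparison with Earlier Works** The threshold $\beta_N$ lies strictly below the single-row REM threshold $\sqrt2$ and tends to it with depth. Between the two, a typical attention row is delocalised, yet a typical rollout entry is dominated by a few paths.

The position term also differs from the known profile. By symmetry of the keys, $\mathbb Ep_j$ is the uniform-attention rollout of Chowdhury (2026) at every temperature. The positional part of $\alpha\log p_j$ is instead $(N-1)\log\varphi_\kappa(j/L)$, by Equations 6 and 7. Under supercritical $\sqrt{\log L}$ scaling we have $\kappa>0$, so $\varphi_\kappa$ stays bounded at the start of the context. Under $\log L$ scaling we have $\kappa<0$, so it diverges as a power.

## 5. Discussion and Conclusion

The non-vanishing distinguishability of one Gaussian layer is largely lost on composition. What remains is explicit, and it separates into contributions from paths, key norms and position. In the unmasked model with $d\gg\log^2L$, the $\sqrt{\log L}$ scaling gains a second meaning: it is the scale at which the stack retains a finite, non-zero Aitchison distance.

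Our results are asymptotic, and we have not tested them on trained models. They do not cover growing depth, a growing temperature with $d=O(\log L)$, or queries and keys that depend on earlier attention.

## References

Abnar, S. and Zuidema, W. Quantifying attention flow in transformers. *ACL*, 2020.

Aitchison, J. The statistical analysis of compositional data. *J. R. Stat. Soc. B*, 44, 1982.

Arratia, R., Goldstein, L., and Gordon, L. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 17, 1989.

Ben Arous, G., Bogachev, L., and Molchanov, S. Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields*, 132, 2005.

Biccari, U., Huang, Q., and Zuazua, E. Interior interpretability with attention rollout: contraction and propagation profiles in Transformers. arXiv:2607.22367, 2026.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

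Bovier, A., Kurkova, I., and Löwe, M. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*, 30, 2002.

Bruno, G., Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. Scaling limits of long-context transformers. arXiv:2605.08505, 2026.

Chowdhury, B. D. Lost in the middle at birth: an exact theory of transformer position bias. arXiv:2603.10123, 2026.

Comets, F., Moreno, G., and Ramírez, A. F. Random polymers on the complete graph. arXiv:1707.01588, 2017.

Derrida, B. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24, 1981.

Dong, Y., Cordonnier, J.-B., and Loukas, A. Attention is not all you need: pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

Giorlandino, A. and Goldt, S. Two failure modes of deep transformers and how to avoid them. *ICLR*, 2026.

Herasimchyk, H., Labryga, R., Prusina, T., and Laue, S. A structural theory of position bias in transformers. arXiv:2602.16837, 2026.

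Hilton-Jones, S., Norman, T. J., and Zhu, Z. Modelling attention with Aitchison geometry: token distinguishability and temperature scaling. *ICML*, 2026.

Lee, W. On the invariants of softmax attention. arXiv:2605.02907, 2026.

Papamichalis, M. and Ruane, R. Which question is your attention metric answering? Attention rows as compositional data. arXiv:2608.14712, 2026.

Wu, X., Wang, Y., Jegelka, S., and Jadbabaie, A. On the emergence of position bias in transformers. *ICML*, 2025.

## A. Theoretical Derivations

Section A.1 proves Proposition 3.1. Sections A.2–A.5 prove Theorem 4.1 by treating one row, one path, all paths to two tokens, and finally all tokens. Section A.6 proves the corollaries.

We write the proofs for causal attention. In the unmasked model, every row length and every argument of $T(\cdot)$ is replaced by $L$, and the position terms disappear.

### A.1. Fixed Temperature

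Put $t=T/\sqrt d$, and let $c_j$ be the rollout of uniform attention. Then

$$R_j:=p_j/c_j=\mathbb E_{\mathbf m}\prod_{\ell=1}^N m_{\ell-1}A^\ell_{m_{\ell-1}m_\ell},$$

where $\mathbb E_{\mathbf m}$ averages over paths to $j$ with weights proportional to $\prod_\ell 1/m_{\ell-1}$. The factors are independent and have mean one, so $\mathbb ER_j=1$.

All moments of $\log(Z_m/m)$ are bounded uniformly in $m$. Indeed, it is at least the average scaled logit, and $\mathbb E[Z_m/m\mid\mathbf q]=e^{t^2\|\mathbf q\|^2/2}$ controls its upper tail. Jensen's inequality for $\mathbb E_{\mathbf m}$ now bounds every moment of $(\log R_j)_-$, and $\mathbb ER_j=1$ bounds those of $(\log R_j)_+$.

Let $j/L$ stay in a compact subset of $(0,1)$, and set $X_{mi}=\exp(t\,\mathbf q_m\cdot\mathbf k_i-t^2\|\mathbf q_m\|^2/2)$. Exchangeability and the law of large numbers give

$$\mathbb E|mA_{mi}-X_{mi}|=\mathbb E\Big|1-\frac1m\sum_{i\le m}X_{mi}\Big|\to0\qquad(m\to\infty).$$

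By telescoping, we may replace every factor in $R_j$ by the corresponding $X$, at an $L^1$ cost of $o(1)$.

Condition on $\mathbf q_L^1$ and $\mathbf k_j^N$. Products along two paths with no common interior vertex are then independent, and two random paths share such a vertex with probability $O(1/L)$. Truncating the $X$'s, applying Chebyshev's inequality and removing the truncation gives $R_j-\Phi(\mathbf k^N_j)\to0$ in $L^1$, where

$$\Phi(\mathbf k)=\mathbb E_{\mathbf q}e^{t\mathbf q\cdot\mathbf k-t^2\|\mathbf q\|^2/2}=(1+t^2)^{-d/2}\exp\Big(\frac{t^2\|\mathbf k\|^2}{2(1+t^2)}\Big).$$

With the moment bounds, $L^{-1}\sum_j\mathbb E(\log R_j-\log\Phi(\mathbf k_j^N))^2\to0$.

If $j/L\to y\in(0,1)$, then $Lc_j\to(\log(1/y))^{N-1}/(N-1)!$. For every $j$, $Lc_j$ lies between $1/(N-1)!$ and $1$ times $(\sum_{m=j}^L1/m)^{N-1}$, which gives uniform integrability of $\log^2(Lc_j)$ over $j$. The law of large numbers for the independent keys therefore yields

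$$\bar d_A(\mathbf p,\mathbf u)^2\to\operatorname{Var}\log\Phi(\mathbf k)+(N-1)^2\operatorname{Var}\log\log(1/U).$$

These variances are $\frac d2\big(\frac{t^2}{1+t^2}\big)^2$ and $\pi^2/6$. ∎

### A.2. Conventions and One Row

Set

$$\alpha_1=a_1\sqrt n/T,\qquad\zeta=\frac1{a_1}+\frac{a_1}2,\qquad\delta=N-1-\frac{Na^2}2\ge0 .$$

We have $\zeta\ge\sqrt2>a$ and $1-a^2/2\ge1/N$. Moreover, either $\delta=0$ or $T=a\sqrt n$.

Throughout, $\varepsilon>0$ is small and fixed, and $L$ is large in terms of $\varepsilon$. The constants $c,C>0$ and those in $O(\varepsilon)$ depend only on $N,\beta,\gamma$.

An event is *negligible* if its probability is smaller than every power of $1/L$. Put $\eta=(n/d)^{1/4}$. A vector is *regular* if its norm is within $\eta\sqrt d$ of $\sqrt d$. A family of keys is regular if, in addition, its pairwise cosines are at most $\eta$ in absolute value. By Gaussian concentration, irregularity is negligible.

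Let $h(y)=1-e^{-y}$. For $s\in[0,1]$,

$$\tfrac12\min(y,1)\le h(y)\le y^s,\qquad0\le yh'(y)\le h(y),\qquad h(sy)\ge sh(y).$$

If $G$ is a standard Gumbel variable independent of $X$, then

$$\mathbb P(X+G\le x)=\mathbb E\exp(-e^{X-x}).\tag{2}$$

Recall that $\operatorname{Var}G=\pi^2/6$ and that the characteristic function of $G$ has no zeros. For $\xi\sim\mathcal N(0,1)$, define $H_\tau(u)=\mathbb Eh(e^{u+\tau\xi})$.

**Lemma A.1.** *Let $\tau=(1+o(1))T$ and $u=-vT\sqrt n$, with $v$ in a compact subset of $(0,\infty)$. Put $\sigma=\min\{v,T/\sqrt n\}$. Uniformly,*

$$H_\tau(u)=L^{\sigma^2/2-\sigma v+o(1)},\qquad\partial_u\log H_\tau=(1+o(1))\frac{\sigma\sqrt n}T,\qquad\frac{\partial_\tau H_\tau}{\partial_uH_\tau}=(1+o(1))\sigma\sqrt n .$$

*Proof.* The inequality $h(y)\le y^{\sigma\sqrt n/T}$ gives the upper bound on $H_\tau$. It also shows that the region $|\xi-\sigma\sqrt n|>\varepsilon\sqrt n$ contributes at most $L^{\sigma^2/2-\sigma v-\varepsilon^2/2+o(1)}$, even with an extra factor $|\xi|$.

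For the lower bound, restrict $\xi$ to the unit interval starting at $\sigma T\sqrt n/\tau$. This has probability $L^{-\sigma^2/2+o(1)}$, and on it $h\ge\frac12L^{\sigma^2-\sigma v}$.

With $y=e^{u+\tau\xi}$, Gaussian integration by parts and differentiation give

$$\tau\,\partial_uH_\tau=\mathbb E[\xi h(y)],\qquad\partial_uH_\tau=\mathbb E[yh'(y)],\qquad\partial_\tau H_\tau=\mathbb E[\xi yh'(y)].$$

The excluded region is polynomially small relative to $H_\tau$, whereas $T$ is polylogarithmic. Hence $\xi$ can be replaced by $(\sigma+O(\varepsilon))\sqrt n$ in these identities. ∎

**Lemma A.2.** *Let $Z=\sum_{i\le m}e^{\tau\xi_i}$, with independent standard Gaussian $\xi_i$, $m=L^{1+o(1)}$ and $\tau=(1+o(1))T$. Let $u=u(m,\tau)$ solve $mH_\tau(u)=1$, and put $\Xi=\alpha_1(\log Z+u)$. Then $u=-(\zeta+o(1))T\sqrt n$, and*

$$\mathbb P(\Xi\le-v)\le\exp(1-e^{v/2})\qquad(0\le v\le cn).\tag{3}$$

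*Moreover, $\Xi$ converges in law, with a limit independent of the sequences $m$ and $\tau$.*

*Proof.* In Lemma A.1, the function $\sigma v-\sigma^2/2$ increases in $v$ and equals one at $v=\zeta$, where $\sigma=a_1$. This locates $u$. Next,

$$\mathbb E\exp(-e^{(\Xi+v)/\alpha_1})=\big(1-H_\tau(u+v/\alpha_1)\big)^m .$$

By Lemma A.1, $mH_\tau(u+v/\alpha_1)$ is at least $e^{v/2}$ for $0\le v\le cn$, and tends to $e^v$ for each fixed real $v$. The first fact gives Equation 3. By Equation 2, the second says that $\Xi+\alpha_1G$ converges to a standard Gumbel variable. Since $\alpha_1$ converges, dividing characteristic functions finishes the proof. ∎

We will use rows $m\ge L/n^3$, for which $T(m)=(1+o(1))T$. Taking $v=\sqrt n$ in Equation 3 gives a deterministic number

$$z_0=\exp\big((\zeta+o(1))T\sqrt n\big)$$

that lies below all their normalisers, off a negligible event. We can choose it so that this remains true after deleting two keys from a row.

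### A.3. One Path

A common normaliser does not affect Aitchison distance, so we work with $P_j=Z^1_Lp_j$. Fix a regular top query, and write its norm as $\rho\sqrt d$.

For $\mathbf m=(m_1,\dots,m_{N-1})$ with entries in $[L/n^3,L]$, define a *reference weight*

$$W=e^{T\rho\xi+\Sigma},\qquad\Sigma=\sum_{\ell=2}^N\big(T(m_{\ell-1})g_\ell-\log Z_\ell\big).$$

Here $\xi$ and the layers are independent. The logit $g_\ell$ is formed from a Gaussian query and a Gaussian key, except that the last key is fixed with norm $r\sqrt d$. The normaliser $Z_\ell$ uses the same query and $m_{\ell-1}$ *fresh* keys, and is replaced by $z_0$ if it is smaller. Put

$$f_{\mathbf m}(x,r)=\mathbb Eh(e^{-x}W),\qquad x_*=\frac n\alpha\Big(N-1+\frac{Na^2}2-(N-1)a\zeta\Big).$$

Call $(x,r)$ *admissible* if $|r-1|\le\eta$ and $\alpha|x-x_*|\le\eta'n$, where $\eta'\to0$ is any given sequence.

**Lemma A.3.** *Uniformly in $\rho$, $\mathbf m$ and admissible $(x,r)$:*

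1. $f_{\mathbf m}=L^{1-N+o(1)}$.
2. $\partial_x\log f_{\mathbf m}=-(1+o(1))\alpha$ *and* $\partial_r\log f_{\mathbf m}=(1+o(1))a^2n$.
3. *Changing one entry $m$ of $\mathbf m$ to $m'$, with $m'/m\in[\frac12,2]$, multiplies $f_{\mathbf m}$ by $(1+o(1))(m'/m)^{\kappa-1}$.*

*Proof.* Given regular key norms, the $g_\ell$ are Gaussian with variance $1+o(1)$. Since $h(y)\le y^\alpha$ and $\alpha T=a\sqrt n$,

$$f_{\mathbf m}\le e^{-\alpha x}z_0^{-\alpha(N-1)}L^{Na^2/2+o(1)}=L^{1-N+o(1)}.\tag{4}$$

Let $\mathcal T$ be the event that, for every $\ell\ge2$, the query is regular and

$$|g_\ell-a\sqrt n|\le\varepsilon\sqrt n,\qquad|\log Z_\ell-\zeta T\sqrt n|\le\varepsilon T\sqrt n .$$

Violating one of these inequalities gains a factor $L^{-\varepsilon^2/2+o(1)}$ or $L^{-a\varepsilon+o(1)}$ in Equation 4. The contribution of $\mathcal T^c$ is therefore polynomially smaller than $L^{1-N}$, also with an extra factor $|g_N|$.

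Integrating out $\xi$ gives $f_{\mathbf m}=\mathbb EH(\Sigma-x)$, where $H=H_{T\rho}$. On $\mathcal T$,

$$\Sigma-x=-\big(a+\delta/a+O(\varepsilon)\big)T\sqrt n .$$

Thus $\sigma=a+O(\varepsilon)$ in Lemma A.1, and on this range

$$H=L^{-\delta-a^2/2+O(\varepsilon)},\qquad H'/H=(1+O(\varepsilon))\alpha.\tag{5}$$

Gaussian tails and Lemma A.2 give $\mathbb P(\mathcal T)\ge L^{-(N-1)a^2/2-o(1)}$. Hence $f_{\mathbf m}\ge L^{1-N-O(\varepsilon)}$, which proves part 1.

For part 2, we have $\partial_xf_{\mathbf m}=-\mathbb EH'$ and $\partial_rf_{\mathbf m}=\mathbb E[H'T(m_{N-1})g_N/r]$. Use Equation 5 on $\mathcal T$, and $0\le H'\le H$ off it.

For part 3, consider the layer whose row length is $m$, with query $\mathbf q$ and logit $g$. Condition on everything except its fresh keys. Put $\tau_m=T(m)\|\mathbf q\|/\sqrt d$ and $u_m=u(m,\tau_m)$. Then

$$\Sigma-x=B_m-\Xi/\alpha_1,\qquad B_m=B+T(m)g+u_m,$$

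where $B$ does not depend on $m$. Flooring the normaliser at $z_0$ does not affect the conclusions of Lemma A.2. On $\mathcal T$, Equation 5 gives

$$H(\Sigma-x)=H(B_m)\exp\big(-(a/a_1+O(\varepsilon))\Xi\big).$$

There $\Xi\ge-cn$, so Equation 3 makes the last factor uniformly integrable. Let $\mathcal T'$ be $\mathcal T$ without the condition on this normaliser. It does not depend on $m$. Lemma A.2 now gives

$$f_{\mathbf m}=(\mu+O(\varepsilon))\,\mathbb E[H(B_m);\mathcal T'],$$

with a constant $\mu\in(0,\infty)$ independent of $m$.

Treat $m$ as real and differentiate $mH_{\tau_m}(u_m)=1$. Since $m\,T'(m)=(1+o(1))\gamma T/n$, Lemma A.1 yields

$$m\frac{du_m}{dm}=-(1+o(1))\Big(\frac1{\alpha_1}+\frac{\gamma a_1T}{\sqrt n}\Big).$$

On $\mathcal T'$, it follows that

$$\alpha m\frac{dB_m}{dm}=\gamma a^2-\frac a{a_1}-\gamma aa_1+O(\varepsilon)=\kappa-1+O(\varepsilon).$$

Apply Equation 5 once more, and let $\varepsilon\to0$. ∎

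Let $J=\{j:n^{-3}\le j/L\le1-n^{-3}\}$. For $j\in J$, let $F_j$ be the sum of $f_{\mathbf m}$ over the $L^{N-1+o(1)}$ paths to $j$, and let $F=L^{N-1}f_{(L,\dots,L)}$. Both are $L^{o(1)}$, and both satisfy part 2 of the lemma.

Applying part 3 over successive doublings gives

$$f_{\mathbf m}/f_{(L,\dots,L)}=e^{o(1)(1+\log(L/j))}\prod_{\ell=1}^{N-1}(m_\ell/L)^{\kappa-1}.$$

Summing over ordered tuples, we obtain, uniformly on $J$,

$$\log\frac{F_j}F=\lambda(j/L)+o(1)\big(1+\log(L/j)\big),\qquad\lambda(y)=\log\frac{\varphi_\kappa(y)^{N-1}}{(N-1)!}.\tag{6}$$

In the unmasked model, $F_j=F$ and we set $\lambda=0$.

### A.4. Poisson Approximation for Two Tokens

We use two standard inequalities.

*Chen–Stein* (Arratia et al., 1989, Theorem 1). Suppose each indicator $I_i$ in a finite family is independent of the collection of indicators outside a neighbourhood $\mathcal B_i\ni i$. Then

$$\Big|\mathbb P\Big(\sum_iI_i=0\Big)-e^{-\sum_i\mathbb EI_i}\Big|\le\sum_i\sum_{i'\in\mathcal B_i}\mathbb EI_i\,\mathbb EI_{i'}+\sum_i\sum_{i'\in\mathcal B_i\setminus\{i\}}\mathbb E[I_iI_{i'}].$$

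*Efron–Stein* (Boucheron et al., 2013, Section 3.1). If $\Lambda$ is a function of independent variables and $\Lambda^{(k)}$ does not depend on the $k$th, then $\operatorname{Var}\Lambda\le\sum_k\mathbb E(\Lambda-\Lambda^{(k)})^2$.

Write $r_j=\|\mathbf k_j^N\|/\sqrt d$.

**Lemma A.4.** *Let $j\ne j'$ lie in $J$. Condition on a regular $\mathbf q^1_L$ and a regular pair $\mathbf k^N_j,\mathbf k^N_{j'}$. Uniformly for admissible $(x,r_j)$ and $(x',r_{j'})$,*

$$\mathbb E\exp\big(-e^{-x}P_j-e^{-x'}P_{j'}\big)=\exp\big(-F_j(x,r_j)-F_{j'}(x',r_{j'})\big)+O(L^{-c}).$$

*The same holds with one token omitted from both sides.*

*Proof.* Floor the normalisers of layers $2,\dots,N$ at $z_0$. This changes nothing off a negligible event. For each path to $j$ or $j'$, let $Y$ be its term in $e^{-x}P_j+e^{-x'}P_{j'}$. Declare it *open* with probability $h(Y)$, using independent coins. The left-hand side is the probability that no path is open.

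**Truncation** Call an edge *typical* if its logit is within $\varepsilon\sqrt n$ of $a\sqrt n$. Call a path typical if all its edges are. As in Equation 4, the expected number of open atypical paths is at most $L^{-\varepsilon^2/2+o(1)}$. On a typical path,

$$h(Y)\le Y^\alpha\le\bar h:=L^{-\delta+O(\varepsilon)}.$$

Let $I_{\mathbf m}$ indicate that the path $\mathbf m$ is open and typical.

**Overlapping Paths** Condition on all keys. Off a negligible event, they are regular, and at most $L^{1-a^2/2+O(\varepsilon)}$ edges in the first layer are typical, by the Chernoff bound. We work on this event. All the sums below are at most polynomial in $L$, so its complement can be ignored.

In later layers, rows are independent. Logits in one row are jointly Gaussian, with variances $1+o(1)$ and correlations $o(1)$. Hence one edge is typical with probability at most $L^{-a^2/2+O(\varepsilon)}$, and two distinct edges are both typical with probability at most $L^{-a^2+O(\varepsilon)}$.

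The indicator $I_{\mathbf m}$ depends only on its coin and on the queries at its interior vertices. Take as its neighbours the paths that share an interior vertex at the same step.

Two distinct paths with $v\ge1$ common interior vertices have $w\le v$ common edges. To see this, choose a step at which they differ. Assign each earlier common edge to its end vertex, and each later one to its start vertex. The total contribution of such pairs to the second Chen–Stein sum is at most

$$L^{2(N-1)-v}\,L^{-(2N-w)a^2/2+O(\varepsilon)}\,\bar h^2=L^{-v+wa^2/2+O(\varepsilon)}\le L^{-1/N+O(\varepsilon)}.$$

The first sum obeys the same bound, because only the first edge can count as common in a product of expectations. Thus, with $\Lambda=\sum_{\mathbf m}\mathbb E[I_{\mathbf m}\mid\text{keys}]$, the conditional probability that all the indicators vanish is $e^{-\Lambda}+O(L^{-1/N+O(\varepsilon)})$.

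**Dependence on the Keys** For each key $k$ other than the two fixed ones, define $\Lambda^{(k)}$ by deleting $k$ from paths and normalisers, keeping the floor $z_0$.

The paths through $k$ contribute at most $L^{-1+O(\varepsilon)}$ if $k$ is not in the first layer. In the first layer they contribute at most $L^{-1+a^2/2+O(\varepsilon)}$, and nothing unless the edge to $k$ is typical.

For any other path, deleting $k$ from the normaliser of its row $m$ in that layer increases $Y$ to some $Y'$ with $Y/Y'\ge1-e^{T(m)g_{mk}}/z_0$. Using $h(sy)\ge sh(y)$, on a typical path

$$0\le h(Y')-h(Y)\le\bar h\min\{1,e^{T(m)g_{mk}}/z_0\}\le\bar h\,\big(e^{T(m)g_{mk}}/z_0\big)^{\alpha_1}.$$

The last power has expectation $L^{a_1^2/2-a_1\zeta+o(1)}=L^{-1+o(1)}$. Tilting the row by it shifts the path's own logit by only $o(\sqrt n)$. Summing over paths, this effect is at most $L^{-1+O(\varepsilon)}$. Efron–Stein therefore gives

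$$\operatorname{Var}\Lambda\le L^{1-a^2/2}L^{-2+a^2+O(\varepsilon)}+L^{-1+O(\varepsilon)}\le L^{-1/N+O(\varepsilon)}.$$

**Comparison with the Reference Weight** A true normaliser differs from a reference normaliser in two ways. It contains the path's own key, and in the last layer it may contain the other fixed key. Delete these, and delete as many fresh keys from the reference normaliser. The two weights then have the same law.

On a typical path, the own key satisfies

$$e^{T(m)g}/z_0\le e^{-(\zeta-a-O(\varepsilon))T\sqrt n}\le L^{-c}.$$

Every other deletion is controlled by the preceding estimate. The total effect is at most $L^{-c+O(\varepsilon)}$. Restoring the atypical reference paths costs $L^{-\varepsilon^2/2+o(1)}$.

Fixing $\varepsilon$ small enough, we conclude that $\mathbb E\Lambda$ differs from $F_j+F_{j'}$ by a negative power of $L$. Since $|\mathbb Ee^{-\Lambda}-e^{-\mathbb E\Lambda}|\le\sqrt{\operatorname{Var}\Lambda}$, the lemma follows. ∎

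### A.5. Proof of Theorem 4.1

**Centring** Define $b$ and $b_j$, for $j\in J$, by $F(b,1)=1$ and $F_j(b_j,r_j)=1$. When the vectors involved are irregular, use $x_*$ instead. By Lemma A.3, these roots lie within $o(n/\alpha)$ of $x_*$. Choose $\eta'\to0$ slowly enough that they remain admissible after a shift of $\sqrt n/\alpha$. Then part 2 of that lemma gives

$$\alpha(b_j-b)=(1+o(1))\log\frac{F_j(b,1)}{F(b,1)}+(1+o(1))a^2n(r_j-1).\tag{7}$$

**Fluctuations** Put $D_j=\alpha(\log P_j-b_j)$, and let $G,G'$ be independent standard Gumbel variables. By Equation 2 and Lemmas A.3 and A.4, conditionally on regular $\mathbf q^1_L,\mathbf k^N_j,\mathbf k^N_{j'}$,

$$\mathbb P(D_j+\alpha G\le v,\ D_{j'}+\alpha G'\le v')=\exp\big(-e^{-(1+o(1))v}-e^{-(1+o(1))v'}\big)+O(L^{-c})\tag{8}$$

for $|v|,|v'|\le\sqrt n$. The corresponding one-token formula also holds.

Let $\bar\alpha=\lim\alpha$. Dividing characteristic functions shows that $(D_j,D_{j'})$ converges conditionally, and uniformly over pairs, to two independent copies of a variable $D$. Its law is determined by the requirement that $D+\bar\alpha G$ be standard Gumbel.

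**Moments** Let $g_{\max}$ be the largest absolute logit. Since $\mathbb Ee^{\sqrt n g}=(1-n/d)^{-d/2}\le L$ for large $L$, the $s$th moment of $g_{\max}$ is $O(n^{s/2})$. Every unmasked attention entry is at least $e^{-2Tg_{\max}}/L$. Hence, for all $j\le L$,

$$\alpha|\log P_j|+\alpha|\log p_j|\le C(\sqrt n\,g_{\max}+n),\tag{9}$$

and the right-hand side has $s$th moment $O(n^s)$.

The one-token form of Equation 8 gives $\mathbb P(|D_j+\alpha G|>v)\le Ce^{-v/2}$ for $0\le v\le\sqrt n$. Beyond this range, use Equation 9 and Cauchy–Schwarz. All moments of $D_j$ are therefore bounded uniformly on $J$, and

$$\operatorname{Var}D=\frac{\pi^2}6(1-\bar\alpha^2).$$

**Averaging over Tokens** Put $\chi_j=\sqrt{2d}\,(r_j-1)$ and $K=a^2n/\sqrt{2d}$. The $\chi_j$ are i.i.d., with mean tending to zero, variance tending to one and bounded moments. Equations 6 and 7 give

$$\alpha(\log P_j-b)=D_j+K\chi_j+\lambda(j/L)+e_j,\qquad\frac1L\sum_{j\in J}\mathbb Ee_j^2=o(1+K^2).$$

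By Equation 9, the tokens outside $J$ contribute $O(n^{-3}n^2)=o(1)$ in expectation to the empirical second moment of the left-hand side.

The conditional limit of $(D_j,D_{j'})$ does not depend on the two keys or on the positions. Together with the moment bounds, this shows that the averages over $J$ of

$$D_j-\mathbb ED,\qquad(D_j-\mathbb ED)^2-\operatorname{Var}D,\qquad(D_j-\mathbb ED)\chi_j,\qquad(D_j-\mathbb ED)\lambda(j/L)$$

all have second moments tending to zero. The averages involving only $\chi_j$ and $\lambda$ follow from the law of large numbers and the square integrability of $\lambda$. Consequently,

$$\alpha^2\bar d_A(\mathbf p,\mathbf u)^2=\frac{\pi^2}6(1-\alpha^2)+K^2+(N-1)^2V(\kappa)+o_{\mathbb P}(1+K^2).$$

Since $K^2=\alpha^4T^4/(2d)$, this is Equation 1. ∎

### A.6. Proofs of the Corollaries

**Corollary 4.2** The limit is Equation 1 with $\alpha=\min\{1,\beta_N/\beta\}$ and $T^4/d\to0$. For $j,j'\in J$, Equation 7 gives $b_j-b_{j'}\to0$ in probability. Hence $p_j/p_{j'}$ converges to the ratio of two independent copies of $S=e^{D/\alpha}$. By Equation 2,

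$$\mathbb E\exp(-e^{-v/\alpha}S)=\exp(-e^{-v}),$$

which is the stated Laplace transform. Tokens are exchangeable in the unmasked model, so the result holds for any pair. ∎

**Corollary 4.3** Here $a<a_1$, so

$$\omega:=1+\frac{a^2}2-a\zeta=\Big(1-\frac a{a_1}\Big)\Big(1-\frac{aa_1}2\Big)>0 .$$

For $j\in J$, the residual rollout $\tilde p_j$ is $\theta^Np_j$ plus finitely many constant multiples of entries $p_j^{(M)}$ of products of $M$ layers, with $1\le M<N$. Subadditivity of $y\mapsto y^\alpha$ and the computation in Equation 4 give

$$\mathbb E\big(p_j^{(M)}\big)^\alpha\le L^{M-1+M(a^2/2-a\zeta)+o(1)}=L^{M\omega-1+o(1)}.$$

By Lemma A.2, $\alpha\log Z_L^1=(a\zeta+o(1))n$ with probability tending to one. On that event, $p_j^\alpha=L^{N\omega-1+o(1)}$ whenever $|D_j|\le\sqrt n$.

Markov's inequality therefore gives $\tilde p_j=(1+o(1))\theta^Np_j$ uniformly, except on a proportion $O_{\mathbb P}(n^{-3})$ of all tokens. On the exceptional tokens, $\theta^Np_j\le\tilde p_j\le1$, so Equation 9 gives $\alpha|\log(\tilde p_j/p_j)|=O_{\mathbb P}(n)$ uniformly.

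It follows that the normalised Aitchison distance between $\tilde{\mathbf p}$ and $\mathbf p$ is $o_{\mathbb P}(1/\alpha)$. The triangle inequality then transfers Equation 1 to $\tilde{\mathbf p}$. ∎
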